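# An elementary construction of equilibrium for impatient demand and patient supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the equilibrium theorem of Iyengar and Kumar for an exchange in which patient sellers choose among finitely many prices and impatient buyers consider only the lowest offer. The original proof applies Brouwer's theorem on a simplex. Ours fills the price ticks in increasing order by an explicit recursion with one real parameter, and finds the equilibrium at the supremum of a set of parameter values. The construction requires that sellers arrive more slowly than purchases are made at the lowest price. This condition is not written in the original statement, but we show that it is necessary: when it fails and there are at least two prices, the equilibrium equation has no solution. We also obtain the monotonicity of equilibrium strategies without the original convexity hypothesis.

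## 1 Introduction

Equilibrium in a congested market is a circular notion: the agents' choices determine the delays, and the delays determine the choices. The usual way to close the circle is a fixed point theorem. Iyengar and Kumar (2006) take this route for an exchange in which each seller picks one of $N$ prices, trading a higher price against a longer wait. Their Theorem 1 asserts that an equilibrium price distribution exists. It also asserts that less patient sellers post weakly lower prices whenever the equilibrium execution time is strictly increasing and convex in the price.

Theirs is the only earlier proof of this theorem that we know. It rests on Brouwer's theorem, on the continuity of the best response map over the whole simplex (including points where execution times are infinite), and on a theorem of monotone comparative statics.

In this paper we show that all three can be dispensed with. A seller is never delayed by sellers who ask for more, so the order book can be built from the lowest price upward. The only circularity left is that the fractions of sellers must add up to one, and this is a single equation in a single unknown. Our contributions are the following.

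(a) We construct an equilibrium whenever the sellers' arrival rate $\lambda$ is below the purchase rate $\mu_1$ at the lowest price. Starting from the textbook formula for the mean delay in a priority queue, the proof uses only the continuity of explicit expressions and the existence of a supremum. It also shows that bisection on one variable converges to an equilibrium.

(b) We show that nothing in the original theorem is lost. If $\lambda\ge\mu_1$ and $N\ge2$, its equilibrium equation has no solution, so (a) covers every nontrivial case in which the existence claim is true. Monotonicity needs only a finite execution time at the lowest price.

Fixed point arguments are standard for games with a continuum of agents (Schmeidler (1973)) and for priority games (see, e.g., Haviv and Ravner (2015); Li et al. (2026)). The alternative used here, solving indifference conditions forward and adjusting the initial value, is the classical shooting method. Crawford and Sobel (1982) use it to construct partition equilibria; see also Kono and Kandori (2021). Bar-Gera et al. (2026) argue in a similar way in a bottleneck model, and Section 3 of Iyengar and Kumar (2006) integrates a first order condition for continuous prices and inelastic demand.

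The closest recursion that we know for finitely many priority classes is that of Talak et al. (2017), for a boarding game under assumptions that keep every class occupied. In the exchange, ticks may be empty, and indifference between adjacent ticks then fails. We avoid a case analysis by running the recursion on a convex lower bound for the execution times, a device reminiscent of ironing in Myerson (1981). Our monotonicity proof is the standard comparison of two incentive constraints, which also appears in that paper.

## 2 The Exchange and Its Equilibrium

The model is that of Iyengar and Kumar (2006). The admissible prices are $\epsilon,2\epsilon,\dots,N\epsilon$, where $\epsilon>0$. Sellers, each holding one unit, form a Poisson stream of rate $\lambda>0$, and buyers form an independent Poisson stream of rate $\mu$. A buyer who finds the lowest offer at tick $j$ takes it with probability $\beta_j$ and otherwise leaves. We write $\mu_j=\mu\beta_j$, so that $\mu_1\ge\dots\ge\mu_N>0$. (Ticks with zero demand are dealt with after the proof of Theorem 1.)

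Each seller has a private waiting cost $\delta$ per unit time, which we call the seller's type. Types are drawn independently from a continuous distribution function $F$ with support $[0,\bar\delta]$. Thus $F$ is strictly increasing on this interval and has a continuous inverse $F^{-1}:[0,1]\to[0,\bar\delta]$.

### 2.1 Execution times and best responses

Suppose that a fraction $\alpha_j$ of the sellers post at tick $j$. The book is then a preemptive priority queue in which class $j$ has arrival rate $\lambda\alpha_j$ and exponential service rate $\mu_j$. Put

$$
z_j=1-\sum_{i\le j}\frac{\lambda\alpha_i}{\mu_i},
\qquad
W_j=\frac1{z_j}\sum_{i\le j}\frac{\lambda\alpha_i}{\mu_i^2}\quad(\text{when } z_j>0),
\tag{1}
$$

so that $z_0=1$ and $W_0=0$. Here $z_j$ is the capacity left by the first $j$ classes, and $W_j$ is their mean workload.

The classical formula for this queue (Adan and Resing (2001), equation (9.5)) gives the expected execution time at tick $j$:

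$$
T^\alpha(j)=\frac{1/\mu_j+W_j}{z_{j-1}}\quad\text{if } z_j>0,
\qquad
T^\alpha(j)=\infty\quad\text{otherwise}.
$$

The numerator is the seller's own work plus the work found on arrival, and the denominator accounts for later arrivals at lower ticks. This is the function $T^\alpha$ for which the original theorem is stated.

By (1), $z_jW_j-z_{j-1}W_{j-1}=(z_{j-1}-z_j)/\mu_j$, that is, $z_j(1/\mu_j+W_j)=z_{j-1}(1/\mu_j+W_{j-1})$. Hence, when $z_j>0$,

$$
T^\alpha(j)=\frac{c_j}{z_j},
\qquad\text{where}\quad
c_j=\frac1{\mu_j}+W_{j-1}>0 .
\tag{2}
$$

Note that $c_j$ depends only on $\alpha_1,\dots,\alpha_{j-1}$.

**Definition 1.** *A strategy $\sigma:[0,\bar\delta]\to\{1,\dots,N\}$ is a best response to $\alpha$ if $\sigma(\delta)$ maximizes $k\epsilon-\delta T^\alpha(k)$ over $k$ for every $\delta$, with the convention $0\cdot\infty=0$. It is an equilibrium strategy if it is a best response to the distribution that it induces. A probability vector $\alpha$ is an equilibrium distribution if*

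$$
\alpha_j=\mathbb P\Big\{\,j\in\operatorname*{argmax}_{1\le k\le N}\big\{k\epsilon-\delta T^\alpha(k)\big\}\Big\},
\qquad j=1,\dots,N.
\tag{3}
$$

Equation (3) is equation (8) of Iyengar and Kumar (2006).

### 2.2 A three-tick example

The following example shows the idea of the construction. Let $N=3$, $\epsilon=\lambda=1$, $\mu_1=\mu_2=\mu_3=2$, and let $\delta$ be uniform on $[0,12]$. For $\alpha=(\frac45,0,\frac15)$, formula (2) gives

$$
T^\alpha=\Big(\frac56,\ \frac{25}{18},\ \frac53\Big).
$$

Types above $\frac{12}5$ choose tick 1 and types below $\frac{12}5$ choose tick 3, so $\alpha$ is an equilibrium distribution. The middle tick is empty, and $T^\alpha$ is not convex.

Now lower the middle entry to obtain $t=(\frac56,\frac54,\frac53)$. No type other than $\frac{12}5$ has its best choice affected, and that type becomes indifferent between each pair of adjacent ticks. So $t$ satisfies the indifference conditions that $T^\alpha$ violates. We shall construct such a sequence $t$ directly.

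### 2.3 Construction of the equilibrium

**Theorem 1.**

(i) *If $\lambda<\mu_1$, there is an equilibrium distribution whose execution times are all finite.*

(ii) *For any $\lambda$ and any distribution $\alpha$ with $T^\alpha(1)<\infty$, every best response to $\alpha$ is non-increasing in $\delta$.*

Part (ii) contains the original monotonicity statement, because for $N\ge2$ a strictly increasing $T^\alpha$ has $T^\alpha(1)<\infty$. When $\lambda<\mu_1$, its hypothesis holds for every $\alpha$.

**Proof:** We prove (i) in three steps.

*Step 1: the recursion.* Given a real number $s$, set $t_1=s$ and visit the ticks in increasing order. At tick $j$, place the least mass $\alpha_j\ge0$ that makes the execution time $c_j/z_j$ at least $t_j$. Explicitly,

$$
z_j=\frac{c_j}{\max\{t_j,\ c_j/z_{j-1}\}},
\qquad
\alpha_j=\frac{\mu_j}{\lambda}\,(z_{j-1}-z_j).
\tag{4}
$$

Then $0<z_j\le z_{j-1}$, and

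$$
c_j/z_j\ge t_j,\quad\text{with equality if }\alpha_j>0.
\tag{5}
$$

Let $A_j=\alpha_1+\dots+\alpha_j$. Stop if $A_j\ge1$ or $j=N$. Otherwise move to tick $j+1$ with

$$
d_j=F^{-1}(1-A_j)>0,
\qquad
t_{j+1}=t_j+\frac{\epsilon}{d_j}.
\tag{6}
$$

All denominators are positive, and the condition $A_j<1$ for continuing is strict. Hence, by induction on $j$, if the run from $s$ reaches tick $j$, then so do the runs from all nearby values, and $\alpha_1,\dots,\alpha_j$ are continuous at $s$.

*Step 2: the choice of $s$.* Let $G$ be the set of $s$ whose run reaches tick $N$ and ends with $A_N<1$.

- $G$ is open, by Step 1.
- $G$ contains $s=-N\epsilon/\bar\delta$. For this value, induction gives $t_j=s+(j-1)\epsilon/\bar\delta<0$ and $\alpha_j=0$ for all $j$.
- $G$ is bounded above. If $s\ge1/(\mu_1-\lambda)$, then $z_1\le c_1/s\le1-\lambda/\mu_1$, so $\alpha_1\ge1$.

Therefore $s^*=\sup G$ is a limit of points of $G$ but is not in $G$. The run from $s^*$ must stop at some tick $j$ with $A_j(s^*)\ge1$. Let $s\to s^*$ within $G$. Since $A_j(s)<1$, continuity gives $A_j(s^*)=1$.

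Suppose that $j<N$. Then $d_j(s)\to0$, so $t_{j+1}(s)\ge s+\epsilon/d_j(s)\to\infty$. Meanwhile $c_{j+1}(s)$ has a finite limit, because $z_j(s^*)>0$. Thus $0<z_{j+1}\le c_{j+1}/t_{j+1}\to0$, and (4) gives

$$
A_{j+1}(s)\ \longrightarrow\ 1+\frac{\mu_{j+1}}{\lambda}\,z_j(s^*)>1 .
$$

This is impossible for $s\in G$. Hence $j=N$, and the run from $s^*$ produces a probability vector $\alpha$. Its execution times are finite, since $z_N>0$.

*Step 3: verification.* In the run from $s^*$, put $d_0=\bar\delta$ and $d_N=0$. Then $d_0\ge d_1\ge\dots\ge d_N$, and the interval $(d_j,d_{j-1})$ has probability $\alpha_j$. Let $\delta$ lie in this interval, which forces $\alpha_j>0$.

By (6), passing from $k$ to $k+1$ changes $k\epsilon-\delta t_k$ by $\epsilon(1-\delta/d_k)$. This is positive for $k<j$ and negative for $k\ge j$. Together with (2) and (5), it follows that for every $k\ne j$,

$$
k\epsilon-\delta T^\alpha(k)\ \le\ k\epsilon-\delta t_k\ <\ j\epsilon-\delta t_j\ =\ j\epsilon-\delta T^\alpha(j).
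$$

So $j$ is the unique best tick for every type in $(d_j,d_{j-1})$. The finitely many endpoints have probability zero, and (3) follows. In particular, every best response to $\alpha$ induces $\alpha$ and is an equilibrium strategy.

For (ii), suppose that $\delta<\delta'$ but $j=\sigma(\delta)<k=\sigma(\delta')$. Since $\delta'>0$ and $T^\alpha(1)<\infty$, the time $T^\alpha(k)$ is finite. So is $T^\alpha(j)$, because $z_j\ge z_k>0$. With $\Delta=T^\alpha(k)-T^\alpha(j)$, the optimality of the two choices reads

$$
\delta'\Delta\ \le\ (k-j)\epsilon\ \le\ \delta\Delta .
$$

The second inequality gives $\Delta>0$, and then $\delta'\le\delta$, a contradiction. ∎

One may also allow the demand to vanish above some tick $n\ge1$, with infinite execution times at those ticks. Apply (i) to the first $n$ ticks and give the others mass zero; no type $\delta>0$ wants them. The proof of (ii) is unchanged.

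### 2.4 Numerical computation

Let $\lambda<\mu_1$. The proof uses only two properties of $s^*$: it is a limit of points of $G$, and it lies outside $G$. Bisection finds such a point.

Start with $a=-N\epsilon/\bar\delta\in G$ and $b=1/(\mu_1-\lambda)\notin G$. Run the recursion from the midpoint, and let the midpoint replace $a$ if it lies in $G$ and $b$ otherwise. On repeating this, the endpoints converge to a common limit, which lies outside $G$ because $G$ is open. By Steps 2 and 3, the run from this limit gives an equilibrium distribution. By Step 1, the vectors computed at the left endpoints converge to it. Each iteration takes $O(N)$ arithmetic operations and evaluations of $F^{-1}$.

## 3 Exchange with excess supply

Theorem 1 of Iyengar and Kumar (2006) is stated with no condition on $\lambda$. For $N=1$ it is trivial. For $N\ge2$ the condition $\lambda<\mu_1$ has to be understood, as the following result shows.

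**Lemma 1.** *If $\lambda\ge\mu_1$ and $N\ge2$, no probability vector satisfies (3).*

**Proof:** Every probability vector $\alpha$ has $z_N\le1-\lambda/\mu_1\le0$. Let $j$ be the first tick with $z_j\le0$. Then $\alpha_j>0$, and $T^\alpha(k)=\infty$ exactly when $k\ge j$.

If $j>1$, every type $\delta>0$ strictly prefers tick 1 to tick $j$, so the right side of (3) at $j$ is $0\ne\alpha_j$. If $j=1$, all ticks tie at payoff $-\infty$ for every $\delta>0$, so the right sides of (3) sum to $N\ne1$. ∎

The original proof needs the same condition: without it, the best response map sends $(1,0,\dots,0)$ to $(1,\dots,1)$, which is outside the simplex.

An equilibrium *strategy* still exists when $\lambda\ge\mu_1$, though a degenerate one. Let all types $\delta>0$ post at tick 1, and let type $0$ post at tick $N$. Every execution time is then infinite, and no seller gains by deviating. Together with Theorem 1, this shows that an equilibrium strategy exists for every arrival rate.

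## 4 Conclusion

For $N\ge2$, the exchange has an equilibrium distribution exactly when $\lambda<\mu_1$. In that case every equilibrium strategy is monotone, and an equilibrium can be found by adjusting a single number. The reason is price priority, which makes the delay at each tick independent of the orders above it. We make no claim of uniqueness; Cao et al. (2019) find multiple equilibria in a related model with only two priority classes.
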